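# The Doubly Exponential Worst-Case Complexity of an Explicit Method for Equilibrium and Fixed Point Problems with Oscillating Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Fan and Xu (Fixed Point Theory 11 (2010), 225–236) proved the strong convergence of an explicit viscosity method for finitely many equilibrium problems and a nonexpansive mapping in a Hilbert space. They assumed that the resolvent parameters have bounded variation. We find the worst-case speed of the method when no bound on this variation is given.

Let the weights be $1/(n+2)$, let the parameters range over a fixed interval $[a,b]$ with $0<a<b$, and let the data be normalized. For a constant anchor, the worst-case value of the least residual among the first $n$ iterates is asymptotic to $\sqrt{2/\log_2\log_2 n}$, whereas it is $O(n^{-1/2})$ for constant parameters. For a $\kappa$-contraction its exact order is $(\log\log n)^{-(\arccos\kappa)/\pi}$. The lower bounds use finite-dimensional examples with one bifunction whose parameter alternates between $a$ and $b$. With this alternation, the worst-case complexity is at least doubly exponential for every sequence of weights in $(0,1)$ tending to zero.

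**Key Words and Phrases:** Equilibrium problem, fixed point, nonexpansive mapping, viscosity method, asymptotic regularity, lower bound.

**2020 Mathematics Subject Classification:** 47H09, 47H10, 47J25, 90C60.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. The equilibrium problem [2] for a bifunction $G:C\times C\to\mathbb R$ asks for a point of
$$EP(G)=\{x\in C: G(x,y)\ge 0\ \ \forall y\in C\}.$$
All bifunctions below satisfy the usual conditions, for all $x,y,z\in C$:

- $(A_1)$ $G(x,x)=0$;
- $(A_2)$ $G(x,y)+G(y,x)\le0$;
- $(A_3)$ $\limsup_{t\downarrow0}G(tz+(1-t)x,y)\le G(x,y)$;
- $(A_4)$ $G(x,\cdot)$ is convex and lower semicontinuous.

Given bifunctions $G_1,\dots,G_N$ and a nonexpansive mapping $W:C\to C$, one looks for a point of
$$F=\Big(\bigcap_{j=1}^N EP(G_j)\Big)\cap Fix(W),$$
which is assumed nonempty. Let $S^j_r$ be the resolvent of $G_j$ (see Lemma 2.1), and let $f:C\to C$ be a $\kappa$-contraction, $0\le\kappa<1$. Following an implicit scheme of Colao et al. [4], Chen, Fan and Xu [3] studied the algorithm
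$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)WS^1_{r_{1,n}}\cdots S^N_{r_{N,n}}x_n. \tag{1.1}$$
The case $N=1$ is due to Takahashi and Takahashi [15], and $\kappa=0$ gives an iteration of Halpern type [10]. By [3, Theorem 3.5], $\{x_n\}$ converges strongly to a point of $F$ if $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\sum|\alpha_{n+1}-\alpha_n|<\infty$, each $\{r_{j,n}\}_n$ has a positive limit, and
$$\sum_n|r_{j,n+1}-r_{j,n}|<\infty,\qquad 1\le j\le N. \tag{1.2}$$
Condition (1.2) is used to show that the iterates nearly solve each of the $N+1$ problems.

Polynomial rates for conclusions of this kind are known for a single mapping [12, 13] and for a scheme alternating two fixed mappings [11]. Firmino and Leuştean [8] give rates for families of resolvent type under quantitative forms of (1.2). Sulaver [14] determines how fast the parameter may tend to zero when the outer mapping is strongly quasi-nonexpansive. These results do not give the speed of (1.1) for a general nonexpansive $W$ when the sum in (1.2) is uncontrolled.

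Our aim is to determine that speed. Fix $N$, $\kappa$, numbers $0<c<r$ and $0\le\gamma<1/2$, and weights $\{\alpha_n\}\subset(0,1)$. We use the conditions

- $(H_1)$ $\alpha_n\to0$, and $0\le 1/\alpha_{n+1}-1/\alpha_n\le L$ for some $L$ and all $n$;
- $(H_2)$ $|r_{j,n}-r|\le c\,\alpha_n^\gamma$ for all $j$ and $n$.

Condition $(H_1)$ holds for $\alpha_n=(n+2)^{-\theta}$, $0<\theta\le1$, and implies the requirements of [3] on the weights. For $\gamma=0$, condition $(H_2)$ only confines the parameters to an interval. For $\gamma>0$ it also makes them converge.

Define the residual
$$R(x)=\|x-Wx\|+\sum_{j=1}^N\|x-S_r^jx\|,$$
which vanishes exactly on $F$, and put
$$E_n=\sup\ \min_{0\le k\le n}R(x_k).$$
The supremum is over all $H,C,G_j,W,f,x_0$ and all parameters satisfying $(H_2)$, subject to the normalization
$$\max\Big\{\|x_0-p\|,\ \frac{\|f(p)-p\|}{1-\kappa}\Big\}\le1\quad\text{for some }p\in F. \tag{1.3}$$
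Under $(H_1)$ we prove (Theorem 4.4) that
$$E_n\asymp\Big(\ln\ln\frac1{\alpha_n}\Big)^{-(\arccos\kappa)/\pi},\qquad\text{and}\qquad E_n\sim\sqrt{\frac{2\ln(2-2\gamma)}{\ln\ln(1/\alpha_n)}}\quad\text{if }\kappa=0 .$$
For instance, if $\alpha_n=1/(n+2)$ and $\kappa=\gamma=0$, the worst-case number of steps until some iterate has residual at most $\varepsilon$ is
$$2^{2^{(2+o(1))/\varepsilon^2}}.$$
With constant parameters, $O(\varepsilon^{-2})$ steps suffice. For $\gamma=0$, no other weights tending to zero avoid a double exponential (Theorem 4.6).

The examples work as follows. The resolvent of a skew bifunction of strength $\varepsilon$ turns a plane by an angle of order $\varepsilon$, but shrinks it only by order $\varepsilon^2$. This familiar fact also underlies [14, Example 5.2]. A reflection $W$ makes successive turns cancel when the parameter is constant, but an alternating parameter leaves a net turn. As long as $\varepsilon^2\ll\alpha_n\ll\varepsilon$, the net turn holds the iterates away from the mirror. Thus one plane delays the method until $\ln(1/\alpha_n)$ has doubled.

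## 2. Preliminaries

We write
$$q=2-2\gamma\in(1,2],\qquad \mu=\frac2\pi\arccos\kappa\in(0,1],\qquad\lambda_n=\ln\frac1{\alpha_n}.$$
Condition $(H_1)$ is assumed everywhere except in Theorem 4.6. It gives $1\le\alpha_n/\alpha_{n+1}\le1+L\alpha_n$, and hence
$$0\le\lambda_{n+1}-\lambda_n\le L\alpha_n. \tag{2.1}$$
The letter $M$ denotes positive constants, possibly different at each occurrence, that depend only on $N,\kappa,r,c,\gamma$ and $\{\alpha_n\}$.

**Lemma 2.1.** (Combettes and Hirstoaga [5].) *For $s>0$ and $x\in H$ there is a unique $z=S_sx\in C$ such that $G(z,y)+\frac1s\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $S_s$ is firmly nonexpansive, and $Fix(S_s)=EP(G)$.*

**Lemma 2.2.** ([3, Lemma 3.1 and the proof of Lemma 3.2].)

(a) *For $s,s'>0$ and $x\in H$, $\|S_{s'}x-S_sx\|\le\frac{|s-s'|}{s}\|x-S_sx\|$.*

(b) *Let $p\in F$, and let $D$ be the maximum in (1.3). Then $\|x_n-p\|\le D$, and consequently $\|f(x_n)-p\|\le D$, for all $n$.*

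The next two lemmas account for the dependence on $\kappa$. Sublinear bounds of the type (2.2) occur as relaxed quasi-orthogonality for Galerkin methods [7, 9]. We use a discrete form of the well-known Fourier proof that one-sided fractional derivatives are coercive (cf. [6]).

**Lemma 2.3.** *Let $a_k,b_k$ $(1\le k\le K+1)$ be vectors of a real Hilbert space with $\|a_k\|\le1$, $a_{K+1}=0$ and $\|b_{K+1}\|\le1$. Suppose that $\eta\ge0$ and that, whenever $k<l$,*
$$\|b_k-b_l\|\le\kappa\|a_k-a_l\|,\qquad\langle a_k-b_k,a_k-a_l\rangle\le\eta .$$
*Then*
$$\sum_{k=1}^K\|a_k-a_{k+1}\|^2\le C_\kappa(K^{1-\mu}+2K\eta), \tag{2.2}$$
*where $C_\kappa$ depends only on $\kappa$, and $C_0=1$.*

*Proof.* If $\kappa=0$, all $b_k$ equal one vector $b$, and it suffices to sum the inequalities
$$\|a_k-a_{k+1}\|^2+\|a_k-b\|^2-\|a_{k+1}-b\|^2=2\langle a_k-b,a_k-a_{k+1}\rangle\le2\eta .$$

Let $\kappa>0$, and write $1-(1-z)^\mu=\sum_{j\ge1}m_jz^j$. Then $m_j>0$, $\sum m_j=1$, and
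$$\sum_{j\ge k}m_j=\prod_{j=1}^{k-1}(1-\mu/j)\le k^{-\mu}.$$
Put $b_k'=b_k-b_{K+1}$, and extend $a$ and $b'$ by zero to $\mathbb Z$. Define $\nabla a_k=\sum_jm_j(a_k-a_{k+j})$. Since $\sum_{k=1}^K\nabla a_k=\sum_{k=1}^K(\sum_{j\ge k}m_j)a_k$, we have
$$\sum_k\langle a_k-b'_k,\nabla a_k\rangle\le K\eta+\sum_{k=1}^Kk^{-\mu}\le K\eta+\frac{K^{1-\mu}}{1-\mu}. \tag{2.3}$$

The Fourier multiplier of $\nabla$ is $(1-e^{i\omega})^\mu$, $0<\omega<2\pi$. Its modulus is $d^\mu$ and its real part is $d^\mu\chi$, where $d=|1-e^{i\omega}|$ and $\chi=\cos(\mu(\pi-\omega)/2)$. Taking integrals with respect to $d\omega/2\pi$, we get
$$\mathcal E(a):=\sum_k\langle a_k,\nabla a_k\rangle=\frac12\sum_{j,k}m_j\|a_k-a_{k+j}\|^2=\int d^\mu\chi\|\hat a\|^2 .$$
The middle expression shows that $\mathcal E(b')\le\kappa^2\mathcal E(a)$. By Young's inequality,
$$\sum_k\langle b_k',\nabla a_k\rangle\le\int d^\mu\|\hat b'\|\|\hat a\|\le\frac{\mathcal E(a)}2+\int\frac{\kappa^2d^\mu}{2\chi}\|\hat a\|^2 .$$
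The function $\chi-\kappa$ is concave, vanishes at $0$ and $2\pi$, and equals $1-\kappa$ at $\pi$. Hence $\chi-\kappa\ge(1-\kappa)d/\pi$. Also $d^\mu\ge d/2$. Therefore
$$\sum_k\langle a_k-b_k',\nabla a_k\rangle\ge\int d^\mu\frac{\chi^2-\kappa^2}{2\chi}\|\hat a\|^2\ge\frac{1-\kappa}{4\pi}\sum_k\|a_k-a_{k+1}\|^2 .$$
Together with (2.3), this proves (2.2). □

**Lemma 2.4.** *Let $0<\kappa<1$ and $K\ge1$. There are a Euclidean space $X$, a linear map $f_0:X\to X$ of norm $\kappa$, and points $t_1,\dots,t_{K+1}\in X$ such that*
$$\|t_k\|^2\le MK^\mu,\qquad\langle t_k-f_0t_k,\ t_l-t_k\rangle\ge1\quad(k<l).$$

*Proof.* Put $\theta=\arcsin\kappa=(1-\mu)\pi/2$ and $\psi(s)=\cos(s-\theta)-\cos\theta$. The formula $\int_0^\infty(e^{is}-1)s^{-1-\mu}ds=\Gamma(-\mu)e^{-i\pi\mu/2}$ gives
$$\int_0^\infty\psi(js)s^{-1-\mu}\,ds=0,\qquad j\ge1 .$$
Let $a=\theta/K$, $b=3/\cos\theta$ and $1\le j\le K$. Integration by parts yields
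$$\int_b^\infty\psi(js)s^{-1-\mu}ds\le2b^{-1-\mu}-\frac{\cos\theta}{\mu}b^{-\mu}\le-b^{-1-\mu}.$$
Since $\psi(s)\le s$ for $s\ge0$ and $\psi$ is concave on $[0,\theta]$,
$$\int_0^a\psi(js)s^{-1-\mu}ds\le\frac{ja^{1-\mu}}{1-\mu},\qquad\psi(ja)\ge ja\,\frac{1-\cos\theta}\theta .$$
Let $\nu$ be the measure $s^{-1-\mu}ds$ on $[a,b]$ plus an atom at $a$ of mass $\theta a^{-\mu}/((1-\mu)(1-\cos\theta))$. Its total mass is at most $MK^\mu$, and the preceding estimates give $\int\psi(js)\,d\nu\ge b^{-1-\mu}$.

In the complex space $L^2(\nu)$ put $t_k(s)=(b^{1+\mu}/\cos\theta)^{1/2}e^{iks}$. Let $X$ be the complex span of these functions, regarded as a real space. Let $f_0$ be multiplication by $1-e^{i\theta}\cos\theta$, a number of modulus $\kappa$. Then, for $k<l$,
$$\langle t_k-f_0t_k,t_l-t_k\rangle=b^{1+\mu}\int\psi((l-k)s)\,d\nu\ge1 .\qquad\square$$

## 3. An Upper Estimate for the Residual

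Throughout this section $(H_2)$ and (1.3) hold. After a translation we may take $p=0$, so that $x_n$ and $f(x_n)$ lie in the unit ball. Set
$$T_n=WS^1_{r_{1,n}}\cdots S^N_{r_{N,n}},\qquad y_n^{N+1}=x_n,\qquad y_n^j=S^j_{r_{j,n}}y_n^{j+1},\qquad e_n=\sum_{j=1}^N\|y_n^j-y_n^{j+1}\|.$$

**Lemma 3.1.** *For $k\ge n$ and $\|z\|\le1$ we have*

(i) $e_n^2\le N(\|x_n\|^2-\|x_{n+1}\|^2+\alpha_n)$;

(ii) $\|T_nx_k-x_{k+1}\|\le M(\alpha_n^\gamma e_k+\alpha_k)$;

(iii) $R(x_n)\le\|x_{n+1}-x_n\|+M(e_n+\alpha_n)$;

(iv) $\|x_{n+1}-z\|^2\le\|T_nx_n-z\|^2-2\alpha_n\langle x_{n+1}-f(x_n),x_{n+1}-z\rangle+8\alpha_n^2$.

*Proof.* (i) Firm nonexpansiveness gives $\sum_j\|y_n^j-y_n^{j+1}\|^2\le\|x_n\|^2-\|y_n^1\|^2$. Convexity gives $\|x_{n+1}\|^2\le\alpha_n+\|y_n^1\|^2$. Now apply the Cauchy–Schwarz inequality.

(ii) Changing one resolvent at a time and using Lemma 2.2(a), we obtain
$$\|T_nx_k-T_kx_k\|\le\sum_j\|S^j_{r_{j,n}}y_k^{j+1}-y_k^j\|\le\frac{2c\alpha_n^\gamma}{r-c}e_k .$$
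Moreover, $\|T_kx_k-x_{k+1}\|\le2\alpha_k$.

(iii) We have $\|x_{n+1}-Wx_n\|\le2\alpha_n+e_n$. By Lemma 2.2(a),
$$\|x_n-S_r^jx_n\|\le2\|x_n-y_n^{j+1}\|+\|y_n^{j+1}-S_r^jy_n^{j+1}\|\le Me_n .$$

(iv) Apply $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$ with $u=T_nx_n-z$ and $v=\alpha_n(f(x_n)-T_nx_n)$. Then use $\|T_nx_n-x_{n+1}\|\le2\alpha_n$. □

We now average along the orbit, in the spirit of Baillon [1]. Fix $\Lambda\ge1$. A *window* is a finite interval $I$ of indices such that
$$\sum_{n\in I}\alpha_n\ge\Lambda,\qquad\alpha_I:=\max_{n\in I}\alpha_n\le1/\Lambda .$$
Let $\mathbb E_I$ denote the mean over $n\in I$ with weights proportional to $\alpha_n$. Since the weights are nonincreasing, summation by parts gives, for any bounded sequence $\{b_n\}$ of scalars or vectors,
$$\|\mathbb E_I(b_{n+1}-b_n)\|\le\frac{2\alpha_I}\Lambda\sup_n\|b_n\|. \tag{3.1}$$
In particular, Lemma 3.1(i) implies
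$$\mathbb E_Ie_n\le M\sqrt{\alpha_I}. \tag{3.2}$$
Introduce the means and standard deviations
$$u_I=\mathbb E_Ix_n,\quad v_I=(\mathbb E_I\|x_n-u_I\|^2)^{1/2},\quad f_I=\mathbb E_If(x_n),\quad w_I=(\mathbb E_I\|f(x_n)-f_I\|^2)^{1/2}.$$
For windows $I$ and $J$, write $I\prec J$ if $\alpha_J\le\alpha_n^q/\Lambda^2$ for every $n\in I$. This relation is transitive, and it forces $J$ to lie to the right of $I$.

**Lemma 3.2.** *Let $I$ be a window. If $z=0$, or if $z=u_J$ with $I\prec J$, then*
$$\langle u_I-f_I,u_I-z\rangle+v_I^2-v_Iw_I\le M/\Lambda .$$

*Proof.* First let $z=u_J$, and let $\Psi_n$ be the mean of $\|x_n-x_k\|^2$ over $k\in J$. For $n\in I$ and $k\in J$, Lemma 3.1(ii) gives
$$\|T_nx_n-x_{k+1}\|^2\le\|x_n-x_k\|^2+M(\alpha_n^\gamma e_k+\alpha_k).$$
Insert this in Lemma 3.1(iv), applied at the point $x_{k+1}$, and average over $k\in J$. By (3.1) and (3.2), the errors, including those from replacing $x_{k+1}$ by $x_k$, total at most
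$$M(\alpha_n^\gamma\sqrt{\alpha_J}+\alpha_J+\alpha_n^2)\le M\alpha_n/\Lambda .$$
Here we used $\gamma+q/2=1$. Thus
$$\Psi_{n+1}\le\Psi_n-2\alpha_n\langle x_{n+1}-f(x_n),x_{n+1}-z\rangle+M\alpha_n/\Lambda,\qquad n\in I .$$
For $z=0$, the same inequality with $\Psi_n=\|x_n\|^2$ follows directly from Lemma 3.1(iv). Summing over $I$, we obtain in both cases
$$\mathbb E_I\langle x_{n+1}-f(x_n),x_{n+1}-z\rangle\le M/\Lambda .$$
By (3.1), the left side differs by at most $M/\Lambda^2$ from
$$\langle u_I-f_I,u_I-z\rangle+v_I^2-\mathbb E_I\langle f(x_n)-f_I,x_{n+1}-u_I\rangle .$$
The last mean is at most $w_I(v_I^2+M/\Lambda^2)^{1/2}\le v_Iw_I+M/\Lambda$. □

**Lemma 3.3.** *We have*
$$\limsup_{n\to\infty}\Big(\frac{\ln\lambda_n}{\ln q}\Big)^{\mu/2}E_n\le\sqrt{2C_\kappa}.$$

*Proof.* Let $K\ge2$ and $\Lambda=K^2$. Choose windows $I_1\prec\dots\prec I_K$, each starting as early as possible and as short as possible. They depend only on $K$, $q$ and the weights. Let $\ell_k$ be the largest value of $\lambda_n$ on $I_k$. By (2.1), $\ell_1\le MK^2$ and
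$$\ell_{k+1}\le q\ell_k+2\ln\Lambda+L+L\Lambda .$$
Hence $\ell_K\le M_1K^2q^K$, with $M_1$ independent of $K$.

Let $\mathbf e_1,\dots,\mathbf e_K$ be the standard basis of $\mathbb R^K$. In $H\oplus\mathbb R^K$ put
$$a_k=(u_{I_k},v_{I_k}\mathbf e_k),\qquad b_k=(f_{I_k},w_{I_k}\mathbf e_k),\qquad a_{K+1}=0,\qquad b_{K+1}=(f(0),0).$$
For $k<l\le K$, the numbers $\|a_k-a_l\|^2$ and $\|b_k-b_l\|^2$ are the means of $\|x_n-x_m\|^2$ and $\|f(x_n)-f(x_m)\|^2$ over $(n,m)\in I_k\times I_l$. For $l=K+1$ the same is true with $0$ in place of $x_m$. In view of Lemma 3.2, the hypotheses of Lemma 2.3 hold with $\eta=M/K^2$.

For $k<K$ we have $\|a_k-a_{k+1}\|^2\ge v_{I_k}^2+v_{I_{k+1}}^2$. Consequently one of the windows, say $I$, satisfies
$$v_I^2\le\frac{C_\kappa(K^{1-\mu}+M/K)}{2(K-1)} .$$
By Lemma 3.1(iii), (3.1) and (3.2),
$$\min_{n\in I}R(x_n)\le\mathbb E_IR(x_n)\le2v_I+\frac MK\le(1+o(1))\sqrt{2C_\kappa}\,K^{-\mu/2}$$
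as $K\to\infty$, uniformly in the data.

For large $n$, take the largest $K$ with $M_1K^2q^K<\lambda_n$. Then all the windows end before $n$, and $K\sim\ln\lambda_n/\ln q$. □

## 4. Slow Examples and the Exact Rate

Our examples use one bifunction, the others being zero, and the parameters
$$r_{1,n}=r+(-1)^n\delta_n,\qquad\delta_n=c\alpha_n^\gamma . \tag{4.1}$$

A *model* consists of a Euclidean space $H=C$, a bifunction $G(x,y)=\langle Ax,y-x\rangle$ with $A$ linear and skew-symmetric, a nonexpansive $W$, a linear $f$ of norm at most $\kappa$, the initial point $x_0=0$, and a point $p\in F$. Conditions $(A_1)$–$(A_4)$ hold, and $S_s=(I+sA)^{-1}$.

The *size* of the model is $\|p\|^2$. The model *covers* a set $\Sigma\subset\mathbb R$ *at level* $\eta$ if $\|x_n-Wx_n\|\ge\eta$ whenever $\lambda_n\in\Sigma$. We need three simple facts.

First, an orthogonal sum of models is a model. The sizes add, and the sum covers the union of the sets that the summands cover at a given level.

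Second, replacing $W$ by $x\mapsto W(Dx)/D$ divides the iterates, the residuals and $p$ by $D$. Taking $D=\frac{1+\kappa}{1-\kappa}\|p\|$ ensures (1.3). Thus a model of size $s$ that covers $(0,\lambda_n]$ at level $\eta$ gives
$$E_n\ge\frac{1-\kappa}{1+\kappa}\cdot\frac\eta{\sqrt s}. \tag{4.2}$$

Third, take $H=\mathbb R$, $A=f=0$ and $W\equiv p=2e^\beta$. Then $x_{n+1}=(1-\alpha_n)p$, so
$$(0,\beta]\text{ is covered at level }2\text{ by a model of size }4e^{2\beta}. \tag{4.3}$$

The main construction starts from the following data:

- a Euclidean space $X$ and a linear map $f_0:X\to X$ of norm at most $\kappa$;
- affine functions $h_1,\dots,h_d$ on $X$, with gradients $-b_1,\dots,-b_d$;
- a point $t^*\in X$ with $h_j(t^*)\le0$ for all $j$;
- an angle $\varphi\in(0,\pi/2)$ and numbers $0<\beta_1<\dots<\beta_d$.

Put $\varepsilon_j=e^{-(1-\gamma)\beta_j}$, with $\beta_{d+1}=\infty$ and $\varepsilon_{d+1}=0$. On the real space $H=X\oplus\mathbb C^d$ define
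$$A(t,\zeta)=\big(0,(-i\varepsilon_j\zeta_j)_j\big),\qquad U(t,\zeta)=(t,\bar\zeta),\qquad f(t,\zeta)=(f_0t,0).$$
Let $W=UP_Q$, where $P_Q$ is the projection onto the polyhedron
$$Q=\{(t,\zeta):\ |\operatorname{Im}\zeta_j|\le\tan\varphi\,\operatorname{Re}\zeta_j,\ \ \operatorname{Re}\zeta_j\ge h_j(t)\cos\varphi\ \ \text{for all }j\}.$$
With $p=(t^*,0)$, this is a model of size $\|t^*\|^2$.

**Lemma 4.1.** *Let $t\in X$, $\rho_j=\max\{h_j(t),0\}$, $1\le l'\le l\le d$ and $1\le j_0\le l$. Assume that $\rho_j=0$ for $j<j_0$ and that*
$$t-f_0t=\sum_{j\le l}\rho_jb_j. \tag{4.4}$$
*Put $B=\|t^*\|+\|t\|+(\sum_{j=1}^d\rho_j^2)^{1/2}$, and let $\Delta>\max\{1,\lambda_0\}$ satisfy $ce^{\Delta/2}\ge\tan\varphi$. If*
$$\beta_{l'}+2\Delta\le\lambda_n\le\min\{\beta_{l+1},q\beta_{j_0}\}-\Delta ,$$
*then*
$$\|x_n-Wx_n\|\ge2\sin\varphi\Big(\sum_{j\le l}\rho_j^2\Big)^{1/2}-M\Big(B^2\cos^2\varphi+B\tan\varphi\sum_{l'<j\le l}\rho_j+B^2e^{-\Delta/M}\Big)^{1/2}. \tag{4.5}$$

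*Proof.* Put $z_k=U^kx_k$ and $s_k=(-1)^kr+\delta_k$. Since $UA=-AU$, $UP_Q=P_QU$ and $Uf=fU=f$, the iteration becomes
$$v_k=(I+s_kA)^{-1}z_k,\qquad y_k=P_Qv_k,\qquad z_{k+1}=\alpha_kf(z_k)+(1-\alpha_k)y_k .$$
By Lemma 2.2(b), all these points have norm at most $MB$. Let $e_k=\|z_k-v_k\|$. For $k\ge1$ we have $\operatorname{dist}(z_k,Q)\le MB\alpha_{k-1}\le MB\alpha_k$. Hence the mutual distances of $z_k,v_k,y_k,z_{k+1}$ are at most $M(e_k+B\alpha_k)$.

We shall show that $z_n$ is close to the point $w=(t,\omega)\in Q$, where
$$\omega_j=\rho_je^{i\varphi}\quad(j\le l),\qquad\omega_j=\rho_j\cos\varphi\quad(j>l).$$

*Step 1: an energy inequality.* Since $z_k=v_k+s_kAv_k$ and $A$ is skew-symmetric,
$$\|y_k-w\|^2\le\|v_k-w\|^2=\|z_k-w\|^2-2s_k\langle Aw,v_k\rangle-e_k^2 .$$
Expand $\|z_{k+1}-w\|^2$, replace $f(z_k)$ by $f(y_k)$, and use the $(1-\kappa)$-strong monotonicity of $I-f$. This gives
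$$\begin{aligned}\|z_{k+1}-w\|^2\le{}&\|z_k-w\|^2-2s_k\langle Aw,v_k\rangle-e_k^2-2(1-\kappa)\alpha_k\|y_k-w\|^2\\&-2\alpha_k\langle w-f(w),y_k-w\rangle+MB\alpha_k(e_k+B\alpha_k).\end{aligned}$$
To remove the alternating part of $s_k$, set
$$\Phi_k=\|z_k-w\|^2-(-1)^kr\langle Aw,z_k\rangle .$$
In $\Phi_{k+1}-\Phi_k$ the alternating terms combine into $(-1)^kr\langle Aw,z_k+z_{k+1}-2v_k\rangle$. We discard this term, replace $\delta_k\langle Aw,v_k\rangle$ by $\delta_k\langle Aw,y_k\rangle$, and replace $\alpha_k\|y_k-w\|^2$ by $\alpha_k\Phi_k$. The total error is at most
$$M(\|Aw\|+B\alpha_k)(e_k+B\alpha_k)\le e_k^2+M(\|Aw\|^2+B^2\alpha_k^2).$$
Therefore, for $k\ge1$,
$$\begin{aligned}\Phi_{k+1}\le{}&(1-2(1-\kappa)\alpha_k)\Phi_k-2\alpha_k\langle w-f(w),y_k-w\rangle\\&-2\delta_k\langle Aw,y_k\rangle+M(\|Aw\|^2+B^2\alpha_k^2).\end{aligned} \tag{4.6}$$

*Step 2: the two inner products.* Write $y_k=(t',\zeta)$ and $\zeta_j=(\xi_j-ig_j)e^{i\varphi}$ with $\xi_j,g_j$ real. Since $y_k\in Q$,
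$$0\le g_j\le MB,\qquad\xi_j-h_j(t')\ge-g_j\tan\varphi,\qquad\operatorname{Re}\zeta_j\ge0 .$$
If $\rho_j>0$, then $\langle b_j,t'-t\rangle=\rho_j-h_j(t')$. So (4.4) gives
$$\begin{aligned}\langle w-f(w),y_k-w\rangle&\ge\sum_{j\le l}\rho_j(\xi_j-h_j(t'))-B^2\cos^2\varphi\\&\ge-\tan\varphi\sum_{j\le l}\rho_jg_j-B^2\cos^2\varphi .\end{aligned}$$
From the definition of $A$,
$$\langle Aw,y_k\rangle\ge\sum_{j\le l}\varepsilon_j\rho_jg_j-MB^2\varepsilon_{l+1},\qquad\|Aw\|\le B\varepsilon_{j_0}.$$

*Step 3: comparison of scales.* Let $n'$ be the first index with $\lambda_{n'}\ge\beta_{l'}+\Delta$. Then $1\le n'<n$. We have $\delta_k\varepsilon_j/\alpha_k=ce^{(1-\gamma)(\lambda_k-\beta_j)}$ and $\varepsilon_j^2=e^{-q\beta_j}$. Thus, for $n'\le k\le n$,
$$\delta_k\varepsilon_j\ge\alpha_k\tan\varphi\ \ (j\le l'),\qquad\delta_k\varepsilon_{l+1}\le ce^{-\Delta/2}\alpha_k,\qquad\varepsilon_{j_0}^2\le e^{-\Delta}\alpha_k,\qquad\alpha_k\le e^{-\Delta}.$$
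When Step 2 is inserted in (4.6), the terms with $j\le l'$ are therefore nonpositive. We are left with
$$\Phi_{k+1}\le(1-2(1-\kappa)\alpha_k)\Phi_k+M\alpha_k\Theta,$$
where
$$\Theta=B^2\cos^2\varphi+B\tan\varphi\sum_{l'<j\le l}\rho_j+B^2e^{-\Delta/2}.$$
Now $\Phi_{n'}\le MB^2$, and (2.1) gives $\sum_{k=n'}^{n-1}\alpha_k\ge(\Delta-L)/L$. Iterating, and using $\|Aw\|\le Be^{-\Delta/2}$, we obtain
$$\|z_n-w\|^2\le M\Theta+MB^2e^{-2(1-\kappa)\Delta/L}.$$
Finally, $W$ commutes with $U$, and $Ww=Uw$. Hence
$$\|x_n-Wx_n\|=\|z_n-Wz_n\|\ge\|w-Uw\|-2\|z_n-w\|,$$
which yields (4.5). □

To get the exact constant for $\kappa=0$, we divide each stage of the construction among many planes and let them become active one at a time. Define
$$\tau_0=1,\qquad\tau_k=\tau_{k-1}+1/\tau_{k-1}.$$
Then $\tau_k^2-\tau_{k-1}^2\to2$, so $\tau_K^2/K\to2$.

**Lemma 4.2.** *Let $K\ge3$, $1<\sigma<q$ and $0<\eta<2$. As $\lambda\to\infty$, the interval $(0,\lambda]$ is covered at level $\eta$ by a model with $f=0$ and size at most*
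$$\frac{\tau_K^2}{(K-2)\ln\sigma}\ln\lambda+O(1),$$
*where the last term may depend on $K,\sigma,\eta$.*

*Proof.* Take $X=\mathbb R$, $f_0=0$, $t^*=\tau_K$ and $d=Km$, where $m\ge2$ will be chosen later. Identify the indices $1,\dots,d$ with the pairs $(k,\nu)$, $1\le k\le K$, $1\le\nu\le m$, in lexicographic order. For a large number $\beta$, put
$$h_{(k,\nu)}(t)=\frac{\tau_{k-1}}{\sqrt m}(\tau_k-t),\qquad\beta_{(k,\nu)}=\sigma^{k-2}\beta+3\nu\Delta,\qquad\Delta=\sqrt\beta .$$

Fix $l=(k,\nu)<d$ with $k\ge2$. On $[\tau_{k-2},\tau_{k-1}]$, equation (4.4) reads
$$t=\tau_{k-2}^2(\tau_{k-1}-t)+\frac\nu m\tau_{k-1}^2(\tau_k-t). \tag{4.7}$$
At the left endpoint the right side exceeds $t$, and at the right endpoint it equals $\nu t/m$. So (4.7) has a solution $t=\tau_{k-1}-s/\tau_{k-2}$ with $0\le s\le1$, and $s=0$ if $\nu=m$. The first term on the right of (4.7) equals $s\tau_{k-2}$, so the second equals $(1-s)\tau_{k-1}$. It follows that
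$$\sum_{j\le l}\rho_j^2=s^2+(1-s)\tau_{k-1}(\tau_k-t)=s^2+(1-s)\Big(1+s\frac{\tau_{k-1}}{\tau_{k-2}}\Big)\ge1 .$$

Apply Lemma 4.1 with $l'=l-1$. Take $j_0=(k-1,1)$ if $\nu<m$, and $j_0=(k,1)$ if $\nu=m$. Since $\sigma<q$, in both cases $q\beta_{j_0}\ge\beta_{l+1}$ for large $\beta$. Also
$$B\le2\tau_K+\sqrt K\tau_K^2,\qquad\rho_l\le\tau_K^2/\sqrt m .$$
Choose first $\varphi$ close to $\pi/2$, then $m$ large, and then $\beta$ large. By (4.5), the model covers every interval $[\beta_{l-1}+2\Delta,\ \beta_{l+1}-\Delta]$, $(2,1)\le l<d$, at level $\eta$.

For large $\beta$, consecutive numbers $\beta_j$ differ by at least $3\Delta$, so consecutive intervals meet. Their union is $[\beta_{(1,m)}+2\Delta,\beta_d-\Delta]$, which contains $[\beta,\sigma^{K-2}\beta]$. We have thus found $\beta^*\ge1$ such that, for each $\beta\ge\beta^*$, a model of size $\tau_K^2$ covers $[\beta,\sigma^{K-2}\beta]$ at level $\eta$.

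At most $1+\ln\lambda/((K-2)\ln\sigma)$ such intervals cover $[\beta^*,\lambda]$. Take the orthogonal sum of their models and the model (4.3) for $(0,\beta^*]$. □

**Lemma 4.3.** *Let $0<\kappa<1$. For all large $K$, the interval $(0,q^K]$ is covered at level $1$ by a model of size at most $MK^\mu$.*

*Proof.* Take $X,f_0,t_1,\dots,t_{K+1}$ from Lemma 2.4. Put $d=K$, $t^*=t_{K+1}$, and
$$b_j=t_j-f_0t_j,\qquad h_j(t)=1-\langle b_j,t-t_j\rangle .$$
Then $h_j(t^*)\le0$. At $t=t_l$ we have $\rho_j=0$ for $j<l$ and $\rho_l=1$, so (4.4) holds. Moreover $\rho_j\le MK^\mu$ for all $j$, whence $B\le MK^{3/2}$.

Choose $\cos\varphi=K^{-2}$, $\Delta=K$ and $\beta_j=q^j\beta$, where $\beta\ge K^2$. Apply Lemma 4.1 with $l'=j_0=l$. The right side of (4.5) tends to $2$ as $K\to\infty$, uniformly in $l$ and $\beta$. For large $K$, the model therefore covers at level $1$ the intervals
$$[q^l\beta+2K,\ q^{l+1}\beta-K]\supset[q^{l+1/4}\beta,\ q^{l+3/4}\beta],\qquad1\le l\le K .$$
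The two models with $\beta=K^2$ and $\beta=q^{1/2}K^2$ together cover $[q^{5/4}K^2,q^{K+5/4}K^2]$, and each has size at most $MK^\mu$. By Lemma 4.2, with its three parameters held fixed and $\eta=1$, a model of size $O(\ln K)$ covers $(0,q^{5/4}K^2]$. Take the orthogonal sum of these three models. □

The upper and lower estimates now combine into our main result.

**Theorem 4.4.** *Let $N\ge1$, $0\le\kappa<1$, $0<c<r$ and $0\le\gamma<1/2$, and let $\{\alpha_n\}$ satisfy $(H_1)$. Let $E_n$ be the worst-case least residual of Algorithm (1.1) under $(H_2)$ and (1.3). Then, for all large $n$,*
$$\frac1M\Big(\ln\ln\frac1{\alpha_n}\Big)^{-(\arccos\kappa)/\pi}\le E_n\le M\Big(\ln\ln\frac1{\alpha_n}\Big)^{-(\arccos\kappa)/\pi}.$$
*If $\kappa=0$, then*
$$\lim_{n\to\infty}E_n^2\,\ln\ln\frac1{\alpha_n}=2\ln(2-2\gamma).$$
*Both statements remain true if the supremum defining $E_n$ is restricted to finite-dimensional spaces, a single nonzero bifunction $\langle Ax,y-x\rangle$ with $A$ skew-symmetric, and the parameters (4.1).*

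*Proof.* The upper estimates follow from Lemma 3.3, since $C_0=1$. For $\kappa>0$, the lower estimate follows from (4.2) and Lemma 4.3 with $K=\lceil\ln\lambda_n/\ln q\rceil$. For $\kappa=0$, (4.2) and Lemma 4.2 give
$$\liminf_{n\to\infty}E_n^2\ln\lambda_n\ge\frac{\eta^2(K-2)\ln\sigma}{\tau_K^2}.$$
As $\eta\to2$, $\sigma\to q$ and $K\to\infty$, the right side tends to $2\ln q$. □

Since $E_n$ is positive and nonincreasing, the theorem can be inverted.

**Corollary 4.5.** *In Theorem 4.4, let $\alpha_n=(n+2)^{-\theta}$ with $0<\theta\le1$, and put $n(\varepsilon)=\min\{n:E_n\le\varepsilon\}$. Then, as $\varepsilon\to0$,*
$$\ln\ln n(\varepsilon)\asymp\varepsilon^{-\pi/\arccos\kappa}.$$
*If $\kappa=\gamma=0$, then $\log_2\log_2n(\varepsilon)\sim2/\varepsilon^2$.*

A doubly exponential lower bound also holds without any regularity of the weights.

**Theorem 4.6.** *Let $\gamma=0$, and let $\{\alpha_n\}\subset(0,1)$ be any sequence tending to zero. Then, for all $N\ge1$, $0\le\kappa<1$ and $0<c<r$,*
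$$\liminf_{n\to\infty}E_n\ln\ln n>0 .$$
*The parameters (4.1) suffice for this bound.*

*Proof.* For small $\varepsilon>0$, take $H=C=\mathbb C$, $Az=-i\varepsilon z$, $Q=\{z:|\operatorname{Im}z|\le\operatorname{Re}z\}$, $Uz=\bar z$, $W=UP_Q$, $f\equiv x_0=1$ and $p=0$. As in Lemma 4.1, the points $z_k=U^kx_k$ satisfy
$$z_{k+1}=\alpha_k+(1-\alpha_k)P_Q\Big(\frac{z_k}{1-is_k\varepsilon}\Big),\qquad s_k=(-1)^kr+c .$$
Thus $z_k\in Q$, $|z_k|\le1$ and $|x_k-Wx_k|=2|\operatorname{Im}z_k|$.

The division turns $z_k$ by $\arctan((r+c)\varepsilon)$ for even $k$, and by $-\arctan((r-c)\varepsilon)$ for odd $k$. The other two operations move the argument towards zero without crossing it. By induction, $\arg z_k\ge0$ for odd $k$ and $\arg z_k\ge-\arctan((r-c)\varepsilon)$ for even $k$. In particular, $\operatorname{Im}z_k\ge-r\varepsilon$.

Fix $n$. Put $\pi_k=\prod_{j=k}^{n-1}(1-\alpha_j)$ and $Z_k=\pi_kz_k$ for $0\le k\le n$, and put $\pi_k=Z_k=0$ for $k<0$. Since $Q$ is a cone, for all $k<n$ we have
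$$Z_{k+1}=\pi_{k+1}-\pi_k+Y_k,\qquad Y_k:=P_Q\Big(\frac{Z_k}{1-is_k\varepsilon}\Big)=\frac{Z_k}{1-is_k\varepsilon}+\nu_k .$$
Here $\nu_k\in Q$, because the polar cone of $Q$ is $-Q$. Also $|Y_k-Z_k|=O(\varepsilon)$. The implied constants in this proof depend only on $r$ and $c$.

Pairing consecutive terms shows that $\sum(-1)^lZ_l=O(\varepsilon^{-1/2})$ over any interval of at most $\varepsilon^{-3/2}$ indices not exceeding $n$. Therefore, for $n-\varepsilon^{-3/2}\le j\le k\le n$,
$$Z_k=Z_j+\pi_k-\pi_j+\sum_{l=j}^{k-1}(ic\varepsilon Z_l+\nu_l)+O(\sqrt\varepsilon). \tag{4.8}$$

Let $\varepsilon=1/a$ with $a$ an integer, and put $a'=\lfloor a^{3/2}\rfloor$ and $m=\pi_{n-a}-\pi_{n-a'}$. The functional $\operatorname{Re}+\operatorname{Im}$ is nonnegative on $Q$ and on $iQ$. Applying it to (4.8) with $j=n-a'$ gives
$$\operatorname{Re}Z_k\ge m/2-O(\sqrt\varepsilon),\qquad n-a\le k\le n .$$

If $\operatorname{Im}\nu_l\ge0$ for all $l\in[n-a,n)$, the imaginary part of (4.8) gives $\operatorname{Im}Z_n\ge cm/2-O(\sqrt\varepsilon)$. Otherwise let $l$ be the last index in this interval with $\operatorname{Im}\nu_l<0$. Then $Y_l$ lies on the upper edge of $Q$, so
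$$\operatorname{Im}Z_{l+1}=\operatorname{Re}Y_l\ge m/2-O(\sqrt\varepsilon).$$
By (4.8) with $j=l+1$, the same bound holds for $\operatorname{Im}Z_n$. In both cases,
$$\operatorname{Im}z_n\ge c'(\pi_{n-a}-\pi_{n-a'})-Ma^{-1/2},\qquad c'=\tfrac12\min\{c,1\}. \tag{4.9}$$

Define $a_{j+1}=\lfloor a_j^{3/2}\rfloor$, with $a_1$ so large that (4.9) applies and $M\sum_ja_j^{-1/2}\le c'/4$. Since $\alpha_n\to0$, there is $n_0\ge a_1$ such that $\pi_{n-a_1}\ge1/2$ whenever $n\ge n_0$.

Given a large horizon $n^*$, choose $K=O(\ln\ln n^*)$ with $a_{K+1}>n^*$. Form the orthogonal sum of the examples with $\varepsilon=1/a_1,\dots,1/a_K$. For $n_0\le n\le n^*$, the bounds (4.9) telescope, so the $K$ imaginary parts add up to at least $c'/4$. The residual is then at least $c'/(2\sqrt K)$.

Add one more summand with $H=\mathbb R$, $G=0$, $W\equiv0$ and $f\equiv x_0=1$. Its residuals $1,\alpha_0,\alpha_1,\dots$ have a positive lower bound for $n<n_0$, independent of $n^*$. Dividing by $\sqrt{K+1}/(1-\kappa)$ to ensure (1.3), we obtain $E_{n^*}\ge1/(MK)$. □

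**Remark 4.7.** (a) The examples depend on the horizon $n$. Setting $r_{j,k}=r$ for $k\ge n$ does not change $x_0,\dots,x_n$. Hence, under $(H_1)$, the value $E_n$ is unchanged if we admit only sequences satisfying all hypotheses of [3, Theorem 3.5]. Within the class $(H_2)$, Theorem 4.4 is therefore the best residual guarantee for that theorem that makes no quantitative use of (1.2).

(b) Let $r_{j,n}=r$, $\alpha_n=1/(n+2)$ and $f\equiv x_0$. The estimate $\|x_n-T_nx_n\|\le2/(n+1)$ of [12], together with Lemma 3.1(i) and (iii), gives $R(x_n)=O(n^{-1/2})$. A different initial point changes $x_n$ by $O(1/n)$. The loss in Corollary 4.5 is thus caused by the oscillation of the parameters.

(c) The lower bounds concern Algorithm (1.1), not every method for finding a point of $F$. If $W$ is replaced by the firmly nonexpansive mapping $(I+W)/2$, its displacement can be included in $e_n$ in Lemma 3.1(i). Then $\mathbb E_IR(x_n)\le M\sqrt{\alpha_I}$ on every window, however the parameters oscillate within $(H_2)$.

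## References

[1] J.-B. Baillon, *Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert*, C. R. Acad. Sci. Paris Sér. A, **280**(1975), 1511–1514.

[2] E. Blum, W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Student, **63**(1994), 123–145.

[3] R. Chen, Q. Fan, H.K. Xu, *An explicit iterative method for finding a common solution of equilibrium and fixed point problems*, Fixed Point Theory, **11**(2010), No. 2, 225–236.

[4] V. Colao, G. López-Acedo, G. Marino, *An implicit method for finding common solutions of variational inequalities and systems of equilibrium problems and fixed points of infinite family of nonexpansive mappings*, Nonlinear Anal., **71**(2009), 2708–2715.

[5] P.L. Combettes, S.A. Hirstoaga, *Equilibrium programming in Hilbert spaces*, J. Nonlinear Convex Anal., **6**(2005), 117–136.

[6] V.J. Ervin, J.P. Roop, *Variational formulation for the stationary fractional advection dispersion equation*, Numer. Methods Partial Differential Equations, **22**(2006), 558–576.

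[7] M. Feischl, *Inf-sup stability implies quasi-orthogonality*, arXiv:2008.12198.

[8] P. Firmino, L. Leuştean, *Quantitative results on a generalized viscosity approximation method*, arXiv:2512.09968.

[9] T. Gantumur, *Projection geometry and relaxed quasi-orthogonality for inf-sup stable Galerkin methods*, arXiv:2609.16265.

[10] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., **73**(1967), 957–961.

[11] L. Leuştean, P. Pinto, *Rates of asymptotic regularity for the alternating Halpern-Mann iteration*, arXiv:2206.02226.

[12] F. Lieder, *On the convergence rate of the Halpern-iteration*, Optim. Lett., **15**(2021), 405–418.

[13] S. Sabach, S. Shtern, *A first order method for solving convex bilevel optimization problems*, SIAM J. Optim., **27**(2017), 640–660.

[14] E. Sulaver, *Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations*, arXiv:2612.09454.

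[15] S. Takahashi, W. Takahashi, *Viscosity approximation methods for equilibrium problems and fixed point problems in Hilbert spaces*, J. Math. Anal. Appl., **331**(2007), 506–515.
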